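# The relaxation modulus-based method with varying diagonal parameters converges for solvable horizontal nonlinear complementarity problems under power-boundedness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the relaxation modulus-based matrix splitting method for horizontal nonlinear complementarity problems with a separable, monotone, Lipschitz nonlinearity. The recent convergence theorem of Tian, Liu, Zheng and Lu requires two $H_+$-matrices, a unique solution and scalar relaxation. We assume instead that the column representatives of two explicit families of nonnegative matrices are power bounded, which allows singular matrices and unbounded solution sets. The relaxation matrices may be arbitrary diagonal matrices that change at every step, provided their entries stay away from the ends of prescribed intervals. Under these assumptions the method converges if and only if the problem is solvable. The steps are then summable and the residual is $o(1/k)$, and the convergence is linear for piecewise affine nonlinearities. For Jacobi-type splittings, the condition is also necessary for convergence on all solvable problems with given diagonals, off-diagonal moduli and Lipschitz bounds.

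**Keywords:** horizontal nonlinear complementarity problem; modulus-based method; diagonal relaxation; singular problem; power bounded matrix

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. The horizontal nonlinear complementarity problem (HNCP) asks for $z,r\in\mathbb R^n$ with

$$Az+q+\phi(z,r)=Br,\qquad \min\{z,r\}=0. \tag{1.1}$$

For $\phi=0$ it is the horizontal linear complementarity problem (HLCP), which describes, for instance, mass-conserving lubrication with cavitation [2].

Bai's modulus-based matrix splitting (MMS) method [3] was extended to the HNCP by Mezzadri and Galligani [4]. Relaxed variants were studied in [5–7] for linear problems. Tian, Liu, Zheng and Lu [1] introduced the relaxation MMS (RMMS) method for the HNCP, with a diagonal relaxation matrix $\Lambda^{(k)}$. Their main result, [1, Theorem 3.8], treats $\Lambda^{(k)}=\lambda^{(k)}I$ for uniquely solvable problems with two $H_+$-matrices, where the splitting of $A$ dominates that of $B\Omega$ entrywise and $\Omega$ is the parameter matrix. Column-wise conditions appear in [8] for projected methods and in [9] for error bounds of extended HLCPs.

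The proof in [1] bounds the error by a strict contraction. This is impossible when the solution is not unique, as happens for conservative discretizations with periodic boundary conditions. The closest tools for that situation come from fixed point theory:

- Scalar relaxation of a nonexpansive map converges by Ishikawa's theorem [10], with residual $O(1/\sqrt k)$ [11].
- Tseng, Bertsekas and Tsitsiklis [12] allow coordinates to be updated at different speeds when the map is nonexpansive in the maximum norm.

Both use the monotonicity of the distance to a fixed point. For the HNCP the natural norm is a weighted 1-norm, and this monotonicity is lost when the diagonal of $\Lambda^{(k)}$ varies. We know of no convergence theorem that covers this case.

Our contributions are as follows.

- Under two power-boundedness conditions, (C1) and (C2), the RMMS method converges for every solvable HNCP whose nonlinearity is separable, monotone and Lipschitz. This holds for all diagonal sequences in the range (3.8), with summable steps and residual $o(1/k)$ (Theorem 3.7).
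- Under the matrix hypotheses of [1], the solution exists and is unique, and the method converges linearly with diagonal relaxation matrices whose entries stay in a compact part of an interval containing that of [1] (Corollary 3.8).
- For Jacobi-type splittings with positive diagonal data, (C2) alone is sufficient. It is also necessary once the off-diagonal signs, $q$ and $\phi$ may vary (Theorem 4.11).

We use the following notation. The norm $\|\cdot\|$ is the 1-norm, $e=(1,\dots,1)^T$, $e_i$ is the $i$th unit vector, and $x^\pm=\max\{\pm x,0\}$. Moduli and inequalities are entrywise, and strict inequalities between diagonal matrices refer to their diagonals. We write $A=D_A-C_A$, where $D_A$ is the diagonal part, and $\langle A\rangle=|D_A|-|C_A|$. An $H_+$-matrix has $D_A>0$ and $\langle A\rangle$ a nonsingular $M$-matrix. A splitting $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix. The spectral radius is $\rho(\cdot)$. For an index set $U$ with complement $\bar U$, subscripts denote subvectors and blocks.

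A *column representative* of a finite family of matrices takes its $j$th column, for each $j$, from the $j$th column of some member [13]. We call the family *column bounded* if every column representative $R$ satisfies $\sup_k\|R^k\|<\infty$.

Section 2 recalls the method, and Section 3 proves the main theorem. Section 4 discusses the choice of relaxation matrices and gives the exact criterion. Section 5 contains examples, and Section 6 concludes.

## 2. The relaxation method

Throughout, $\phi_i$ depends only on $(z_i,r_i)$. The functions $t\mapsto\phi_i(t,0)$ and $t\mapsto\phi_i(0,t)$ are nondecreasing on $[0,\infty)$, with Lipschitz constants $\psi_{z_i}$ and $\psi_{r_i}$. This follows from the differentiability assumption of [1, 4]. We put $\Psi_z=\operatorname{diag}(\psi_{z_i})$ and $\Psi_r=\operatorname{diag}(\psi_{r_i})$. We call $\phi$ *piecewise affine* if each of these $2n$ functions has finitely many affine pieces.

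Let $A=M_A-N_A$ and $B=M_B-N_B$, let $\gamma>0$, and let $\Omega=\operatorname{diag}(\omega_i)>0$. Assume that $M=M_A+M_B\Omega$ is nonsingular.

**Method 2.1.** [1] **RMMS.** *Given $x^{(0)}\in\mathbb R^n$, do the following for $k=0,1,\dots$*

1) *Set $z^{(k)}=\frac1\gamma(|x^{(k)}|+x^{(k)})$ and $r^{(k)}=\frac1\gamma\Omega(|x^{(k)}|-x^{(k)})$.*
2) *Solve $Mx^{(k+\frac12)}=(N_A+N_B\Omega)x^{(k)}+(B\Omega-A)|x^{(k)}|-\gamma\big(q+\phi(z^{(k)},r^{(k)})\big)$.*
3) *Choose $\Lambda^{(k)}=\operatorname{diag}(\lambda_i^{(k)})>0$ and set $x^{(k+1)}=\Lambda^{(k)}x^{(k+\frac12)}+(I-\Lambda^{(k)})x^{(k)}$.*

Step 1 defines a bijection from $x\in\mathbb R^n$ to the pairs $(z,r)$ with $\min\{z,r\}=0$. Define

$$F(x)=\frac\gamma2\big(Az+q+\phi(z,r)-Br\big).$$

The zeros of $F$ correspond to the solutions of (1.1), and Method 2.1 reads

$$x^{(k+1)}=x^{(k)}-2\Lambda^{(k)}M^{-1}F(x^{(k)}). \tag{2.1}$$

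Introduce the four matrices

$$J_1=A,\qquad J_2=A+\Psi_z,\qquad J_3=(B-\Psi_r)\Omega,\qquad J_4=B\Omega .$$

Then $F=L+f$, where

$$L(x)=J_1x^+-J_3x^-,\qquad f_i(x_i)=\frac\gamma2\big(q_i+\phi_i(z_i,r_i)-\psi_{r_i}r_i\big).$$

Each $f_i$ is nondecreasing. Its slopes lie in $[0,\psi_{z_i}]$ for $x_i>0$ and in $[0,\psi_{r_i}\omega_i]$ for $x_i<0$. Changing one variable at a time, we find for all $x,y$ that

$$F(x)-F(y)=J(x-y), \tag{2.2}$$

where each column of $J$ is a convex combination of the corresponding columns of $J_1,\dots,J_4$. The same holds for $L$, using only $J_1$ and $J_3$.

**Remark 2.2.** *In this notation, [1, Theorem 3.8] assumes that (1.1) has a unique solution, that $A$ and $B$ are $H_+$-matrices, that $A=M_A-N_A$ is an $H$-splitting, and that*

$$|C_{M_A}|\ge|C_{M_B}|\Omega,\qquad |N_A|\ge|N_B|\Omega,\qquad D_B\ge\Psi_r .$$

*It also assumes one of the following.*

- *(I) $(D_{M_B}-\Psi_r)\Omega\ge D_{M_A}+\Psi_z$. In this case put $Z=\langle M_A\rangle-|N_A|$.*
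- *(II) $B=M_B-N_B$ is an $H$-splitting, $D_{M_B}\Omega<D_{M_A}$, and $Z=(D_{M_B}-\Psi_r)\Omega-\Psi_z-|C_{M_A}|-|N_A|$ maps a certain positive vector to a positive vector.*

*It asserts convergence for $\Lambda^{(k)}=\lambda^{(k)}I$ with*

$$0<\lambda^{(k)}<\tau=\frac2{1+\varrho_0},\qquad \varrho_0=\max_i\frac{((\langle M\rangle-2Z)v)_i}{(\langle M\rangle v)_i},$$

*for a particular $v>0$. As in the proof in [1], we take $D_{M_B}>\Psi_r$ and $\langle M\rangle v>0$ as understood. The sequence $\lambda^{(k)}$ must also not approach the ends of its interval too quickly; see Example 5.13.*

## 3. Convergence analysis

We first list the known facts that we use.

**Lemma 3.3.**

*(a) [14] A matrix with nonpositive off-diagonal entries is a nonsingular $M$-matrix if it maps a positive vector to a positive vector, or if it is entrywise at least a nonsingular $M$-matrix.*

*(b) [14] If $\langle M\rangle$ is a nonsingular $M$-matrix, then $|M^{-1}|\le\langle M\rangle^{-1}$. If also $N\ge0$ and $\langle M\rangle-N$ is a nonsingular $M$-matrix, then $\rho(\langle M\rangle^{-1}N)<1$.*

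*(c) [15] For every matrix $G$ there is $\kappa$ such that $\operatorname{dist}(x,\{y:Gy\le b\})\le\kappa\|(Gx-b)^+\|$ for all $x$ and all $b$ for which this set is nonempty.*

The next lemma is a form of the decomposition theory for product families of nonnegative matrices; see Zijm [16]. We include a proof by the policy improvement argument of dynamic programming.

**Lemma 3.4.** *A finite family $\mathcal P$ of nonnegative matrices is column bounded if and only if there are an index set $U$, a vector $w>0$ and $\varrho\in(0,1)$ such that, for all $P\in\mathcal P$,*

$$P_{U\bar U}=0,\qquad w_U^TP_{UU}\le w_U^T,\qquad w_{\bar U}^TP_{\bar U\bar U}\le\varrho\, w_{\bar U}^T. \tag{3.1}$$

*One can take $U=\emptyset$ if and only if all column representatives have spectral radius less than 1.*

*Proof.* Condition (3.1) passes to every representative. A representative is then block triangular, with one power bounded diagonal block and one whose powers decay geometrically. So it is power bounded, and its spectral radius is less than 1 if $U=\emptyset$.

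For the converse, let $\beta\in(0,1]$ satisfy $\beta\rho(R)<1$ for all representatives $R$, and put $v(R)=(I-\beta R^T)^{-1}e$. Let $R_\beta$ maximize $e^Tv(R)$, and write $v_\beta=v(R_\beta)$.

Suppose that $(P^Tv_\beta)_j>(R_\beta^Tv_\beta)_j$ for some $P$ and $j$. Let $R'$ be $R_\beta$ with its $j$th column replaced by that of $P$. Then

$$v(R')-v_\beta=\beta(I-\beta R'^T)^{-1}(R'-R_\beta)^Tv_\beta$$

is nonnegative and nonzero, which contradicts maximality. Hence

$$v_\beta\ge e+\beta R^Tv_\beta\quad\text{for every representative }R. \tag{3.2}$$

If all $\rho(R)<1$, then $\beta=1$ and $w=v_1$ give (3.1) with $U=\emptyset$.

In general, power boundedness shows that $(1-\beta)v_\beta$ is bounded for $\beta<1$. Let $y\ge0$ be a limit point as $\beta\uparrow1$, and let $U$ be its support. By (3.2), $y^TP\le y^T$ for all $P\in\mathcal P$. This gives the first two relations in (3.1), with $w_U=y_U$.

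Suppose that $\rho(R_{\bar U\bar U})\ge1$ for some representative. A Perron vector of this block, extended by zeros, is a nonzero $x\ge0$ with $Rx\ge x$. By (3.2), $(1-\beta)x^Tv_\beta\ge e^Tx$. Hence $x^Ty>0$, although $x$ and $y$ have disjoint supports.

So all these blocks have spectral radius less than 1, and the case already treated provides $w_{\bar U}$. □

The following lemma is the main tool. It bounds the time for which the residual can stay almost constant. Monotonicity of the 1-norm of the residual, its first assertion, is an old idea from the theory of price adjustment [17].

**Lemma 3.5.** *Let $\epsilon\in(0,\frac12]$ and $\delta\in(0,1)$. There are $\eta\in(0,1)$ and $\kappa_0>0$, depending only on $n,\epsilon,\delta$, with the following property. Let $T:\mathbb R^n\to\mathbb R^n$ be nonexpansive in the 1-norm, put $g(\xi)=T(\xi)-\xi$, and let*

$$\xi^{(k+1)}=\xi^{(k)}+\Sigma^{(k)}g^{(k)},\qquad g^{(k)}=g(\xi^{(k)}),\qquad \Sigma^{(k)}=\operatorname{diag}(s_i^{(k)}),\quad \epsilon\le s_i^{(k)}\le1-\epsilon .$$

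*Then $V_k=\|g^{(k)}\|$ is nonincreasing. If $V_N\ge(1-\eta)V_0$ and $\|g(\zeta)\|\le(1-\delta)V_0$, then*

$$(N+1)V_0\le\kappa_0\|\xi^{(0)}-\zeta\|. \tag{3.3}$$

*Moreover, $V_k\to\inf_\zeta\|g(\zeta)\|$.*

*Proof.* We have $g^{(k+1)}=(I-\Sigma^{(k)})g^{(k)}+h$, where $h=T(\xi^{(k+1)})-T(\xi^{(k)})$ and $\|h\|\le\|\Sigma^{(k)}g^{(k)}\|$. Therefore

$$V_k-V_{k+1}\ge\sum_i\Big(|(1-s_i^{(k)})g_i^{(k)}|+|h_i|-|(1-s_i^{(k)})g_i^{(k)}+h_i|\Big), \tag{3.4}$$

and every term of the sum is nonnegative. So $V_k$ is nonincreasing.

To prove (3.3), we may assume $V_0>0$ and rescale so that $V_0=1$. Set

$$K=9n\epsilon^{-16n-2},\qquad \eta=\frac{\delta}{4(1+K)^n}.$$

Since $g$ is 2-Lipschitz, $\|\xi^{(0)}-\zeta\|\ge\delta/2$. It therefore suffices to bound $N$ by a constant times $1+\|\xi^{(0)}-\zeta\|$, and we may assume $\epsilon^N\le\eta/2$.

Call the $2n$ vectors $p=\pm e_i$ *directions*. Write $\xi_p=p^T\xi$ and $a_p^{(k)}=(p^Tg^{(k)})^+$, so that $\sum_pa_p^{(k)}=V_k$. For $a\ge0$ and real $b$,

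$$a+|b|-|a+b|=2\min\{a,b^-\},\qquad (a+b)^+\ge a-\min\{a,b^-\}.$$

Hence (3.4) gives

$$a_p^{(k+1)}\ge\epsilon a_p^{(k)}-\eta/2,\qquad 0\le k<N. \tag{3.5}$$

Call $p$ *new at time $k$* if $\xi_p^{(k)}\ge\xi_p^{(l)}$ for all $l\le k$, and *old* otherwise. For an old direction put

$$l_p=\max\{l<k:\xi_p^{(l)}>\xi_p^{(k)}\},\qquad b_p^{(k)}=\max_{l_p\le l<k}a_{-p}^{(l)}.$$

We shall show that at most times the old directions carry little of the residual.

**Step 1: Sudden increases are rare.** Call $k\in\{1,\dots,N\}$ *abrupt for $p$* if

$$a_p^{(k)}+\eta>\epsilon^{-16n}(a_p^{(k-1)}+\eta).$$

By (3.5), each of the $N$ ratios $(a_p^{(k)}+\eta)/(a_p^{(k-1)}+\eta)$ is at least $\epsilon$. Their product is at most $2/\eta\le\epsilon^{-N}$. If $m$ times are abrupt for $p$, then $\epsilon^{N-16nm}\le\epsilon^{-N}$, so $m\le N/(8n)$.

**Step 2: Fast returns are rare.** Call $k\in\{1,\dots,N\}$ *steep for $p$* if $p$ is old at time $k$ and

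$$a_p^{(k-1)}>8n\epsilon^{-1}b_p^{(k)}.$$

Let $\xi_p(t)$, $0\le t\le N$, be the piecewise linear interpolant of the values $\xi_p^{(k)}$. For a steep $k$, the interval $\mathcal I_k=(\xi_p^{(k-1)},\xi_p^{(k)})$ has length at least $\epsilon a_p^{(k-1)}>8nb_p^{(k)}$.

For each level in $\mathcal I_k$, take the last time before $k-1$ at which $\xi_p(t)$ equals that level. This time exists and lies in $(l_p,k-1)$. These times form a finite union of intervals $\mathcal E_k$, on which $\xi_p(t)$ decreases with speed at most $b_p^{(k)}$. Since $\xi_p(\mathcal E_k)=\mathcal I_k$, the measure of $\mathcal E_k$ exceeds $8n$.

For $t\in\mathcal E_k$, the next visit to the level $\xi_p(t)$ occurs in $(k-1,k)$. So the sets $\mathcal E_k$ are pairwise disjoint, and at most $N/(8n)$ times are steep for $p$.

By Steps 1 and 2, at least $N/2$ times in $\{1,\dots,N\}$ are neither abrupt nor steep for any direction. Call them *regular*.

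**Step 3: At a regular time the old directions are small.** Fix a regular $k$. For any point $y$, choose $\sigma\in\{\pm1\}^n$ with $\sigma_i(\xi_i^{(k)}-y_i)\ge0$, breaking ties so that $\sigma_ig_i^{(k)}\ge0$. Nonexpansiveness gives

$$\sigma^T(g^{(k)}-g(y))=\sigma^T(T(\xi^{(k)})-T(y))-\|\xi^{(k)}-y\|\le0 .$$

Consequently

$$\sigma^Tg(y)\ge\sigma^Tg^{(k)}\ge1-\eta-2\sum_{p:\ \xi_p^{(k)}<y_p}a_p^{(k)}. \tag{3.6}$$

Let $p$ be old with $a_p^{(k)}>0$. Let $X_p$ be the sum of $a_{p'}^{(k)}$ over the old directions $p'$ with $l_{p'}>l_p$. Take $y=\xi^{(l)}$ with $l_p<l\le k$.

- Since $\xi_p^{(l)}\le\xi_p^{(k)}$, we have $p^T\sigma=1$. So the left side of (3.6) is at most $1-2a_{-p}^{(l)}$.
- Every direction $p'$ in the sum in (3.6) is old, with $l_{p'}\ge l>l_p$. So that sum is at most $X_p$.

Thus $a_{-p}^{(l)}\le X_p+\eta/2$ for $l_p<l\le k$. Using (3.5) for the remaining index $l=l_p$, we obtain $b_p^{(k)}\le(X_p+\eta)/\epsilon$. Since $k$ is regular,

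$$a_p^{(k)}\le\epsilon^{-16n}\big(8n\epsilon^{-1}b_p^{(k)}+\eta\big)\le K(X_p+\eta).$$

At most $n$ directions have $a_p^{(k)}>0$. Adding the old ones in order of nonincreasing $l_p$ gives

$$\eta+\sum_{p\text{ old}}a_p^{(k)}\le(1+K)^n\eta=\delta/4. \tag{3.7}$$

**Step 4: The new directions make progress.** Apply (3.6) with $y=\zeta$. Its left side is at most $1-\delta$, so the sum there is at least $(\delta-\eta)/2$. By (3.7), at every regular time,

$$\sum_{p\text{ new},\ \xi_p^{(k)}<\zeta_p}a_p^{(k)}\ge\delta/4 .$$

Fix $p$, and consider the times at which it contributes a positive term to this sum. Because $p$ is new at each of them, the intervals $(\xi_p^{(k)},\xi_p^{(k+1)})$ are pairwise disjoint. They lie in $[\xi_p^{(0)},\zeta_p+1]$ and have lengths at least $\epsilon a_p^{(k)}$. Summing over $p$ yields

$$\epsilon\delta N/8\le\|\xi^{(0)}-\zeta\|+2n,$$

which proves (3.3).

Finally, suppose that $V_\infty=\lim V_k>\|g(\zeta)\|$ for some $\zeta$. Choose $\delta$ with $\|g(\zeta)\|\le(1-\delta)V_\infty$, and restart the sequence at an index $k$ with $(1-\eta)V_k\le V_\infty$. Then (3.3) holds for every $N$, which is impossible. □

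We now state the two conditions. The first involves a positive diagonal matrix $\Theta=\operatorname{diag}(\theta_i)$, which determines the relaxation range.

**(C1)** The family $P_\nu=|I-2M^{-1}J_\nu\Theta|$, $\nu=1,\dots,4$, is column bounded.

**(C2)** $D_A>0$, $D_B>\Psi_r$, and the pair $\{|C_A|D_A^{-1},\ |C_B|(D_B-\Psi_r)^{-1}\}$ is column bounded.

Under (C2), let $S$ and $u>0$ be the index set and weights that Lemma 3.4 provides for this pair. For a matrix $J$ put

$$\mu_j(J)=u_jJ_{jj}-\sum_{i\ne j}u_i|J_{ij}|,$$

where $i$ runs over whichever of $S$ and $\bar S$ contains $j$. Every matrix $J$ in (2.2) then satisfies $J_{S\bar S}=0$ and $\mu_j(J)\ge0$. For $j\in\bar S$, $\mu_j(J)$ has a positive lower bound independent of $J$.

The next lemma produces a nearby point with a smaller residual. Its use of Hoffman's bound follows an idea of Luo and Tseng [18].

**Lemma 3.6.** *Assume (C2). If $S=\emptyset$, then $F$ has exactly one zero. In general, suppose that $F$ has a zero, and let $c_0\in(0,1)$. Then there are constants $t_0,\kappa_1>0$ and $c_1>c_2>0$, and a nondecreasing function $\Delta:[0,c_1t_0]\to[0,\infty)$, with the following property. Whenever $0<t\le t_0$ and $\|F(x)\|\le t$, some $y$ satisfies*

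$$\|F(y)\|\le c_0t,\qquad \|x-y\|\le\kappa_1\big(t+\Delta(c_1t)-\Delta(c_2t)\big).$$

*If $S=\emptyset$ or $\phi$ is piecewise affine, one can take $\Delta(s)=O(s)$.*

*Proof.* For small $\alpha>0$, the map $y_{\bar S}\mapsto y_{\bar S}-\alpha F_{\bar S}(y_S,y_{\bar S})$ is a contraction in the 1-norm with weights $u_{\bar S}$, uniformly in $y_S$. So each $y_S$ has a unique completion $y$ with $F_{\bar S}(y)=0$. The contraction estimate and the Lipschitz continuity of $F$ give a constant $c$ with

$$\|x_{\bar S}-y_{\bar S}\|\le c\big(\|F(x)\|+\|x_S-y_S\|\big).$$

This settles the case $S=\emptyset$, with $\Delta=0$. Since $F_S$ depends only on $x_S$, it also reduces the lemma to the case $S=\{1,\dots,n\}$, which we now assume.

Let $F(x^*)=0$, and put $f^*=f(x^*)=-L(x^*)$ and $\sigma_i=\operatorname{sign}(x_i-x_i^*)$. Writing $L(x)-L(x^*)=J(x-x^*)$, we get

$$\sum_iu_i\sigma_i\big(L_i(x)-L_i(x^*)\big)\ge\sum_j\mu_j(J)|x_j-x_j^*|\ge0 .$$

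As each $f_i$ is nondecreasing, it follows that $u^T|f(x)-f^*|\le u^T|F(x)|$. With $c_1=\max_iu_i/\min_iu_i$, therefore,

$$\|f(x)-f^*\|\le c_1t,\qquad \|L(x)+f^*\|\le(1+c_1)t .$$

For $s\ge0$, the set $\mathcal B(s)=\{y:|f_j(y_j)-f_j^*|\le s\text{ for all }j\}$ is a product of closed intervals, and $x\in\mathcal B(c_1t)$. For each finite endpoint of the intervals forming $\mathcal B(0)$, take its distance to the corresponding endpoint for $\mathcal B(s)$. Let $\Delta(s)$ be the sum of these distances.

Beyond such an endpoint, the monotone function $f_j$ differs from $f_j^*$. Hence $\Delta(s)$ is finite for small $s$ and tends to 0 as $s\downarrow0$. It is $O(s)$ if $\phi$ is piecewise affine. Also,

$$\operatorname{dist}(x,\mathcal B(s))\le\Delta(c_1t)-\Delta(s)\qquad\text{for }0\le s\le c_1t .$$

On a closed orthant $O$ the map $L$ is linear. For small $s$, the polyhedron

$$Y_O(s)=\{y\in O\cap\mathcal B(s):L(y)=-f^*\}$$

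is described by a constraint matrix that does not depend on $s$. At a point $y\in O$, the total violation of its constraints is $\|L(y)+f^*\|+\operatorname{dist}(y,\mathcal B(s))$.

If $Y_O(0)$ is empty, the violation for $s=0$ has a positive minimum over $O$, because a bounded feasible linear program attains its optimum. The violation at $x$ is at most $(1+c_1)t+\Delta(c_1t)$. So, if $t_0$ is small, every orthant $O$ containing $x$ has $Y_O(0)\ne\emptyset$.

Put $c_2=c_0/n$. Then $Y_O(c_2t)\supseteq Y_O(0)$ is nonempty, and Lemma 3.3(c) gives $y\in Y_O(c_2t)$ within the required distance of $x$. Finally, $\|F(y)\|=\|f(y)-f^*\|\le nc_2t=c_0t$. □

**Theorem 3.7.** *Let $\phi$ be as in Section 2, and assume (C1) and (C2). Let $x^{(0)}$ be arbitrary, and let the diagonal matrices $\Lambda^{(k)}$ satisfy*

$$\epsilon\Theta\le\Lambda^{(k)}\le(1-\epsilon)\Theta\qquad\text{for all }k \tag{3.8}$$

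*for some $\epsilon\in(0,\frac12]$.*

*(a) The sequence $x^{(k)}$ of Method 2.1 converges if and only if (1.1) has a solution. In that case $(z^{(k)},r^{(k)})$ tends to a solution, and*

$$\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty,\qquad \|F(x^{(k)})\|=o(1/k).$$

*(b) If (1.1) has a solution and $\phi$ is piecewise affine, the convergence is R-linear. If all column representatives in (C2) have spectral radius less than 1, then (1.1) has exactly one solution, and the convergence is R-linear without further assumptions on $\phi$.*

*(c) Suppose that some $w>0$ satisfies $w^TP_\nu\le w^T$ for $\nu=1,\dots,4$. Then $w^T|M^{-1}F(x^{(k)})|$ decreases to $\inf_xw^T|M^{-1}F(x)|$, whether or not (1.1) is solvable.*

*Proof.* Apply Lemma 3.4 to the family in (C1), obtaining $U$, $w$ and $\varrho$. With $W=\operatorname{diag}(w)$, put

$$\xi=W\Theta^{-1}x,\qquad g(\xi)=-2WM^{-1}F(x),\qquad T(\xi)=\xi+g(\xi),\qquad \Sigma^{(k)}=\Theta^{-1}\Lambda^{(k)}.$$

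Then (2.1) becomes $\xi^{(k+1)}=\xi^{(k)}+\Sigma^{(k)}g^{(k)}$, and the diagonal entries of $\Sigma^{(k)}$ lie in $[\epsilon,1-\epsilon]$. By (2.2),

$$T(\xi)-T(\zeta)=G(\xi-\zeta),\qquad G=W(I-2M^{-1}J\Theta)W^{-1}.$$

By (3.1) and convexity, there is a constant $c$ such that every such $G$ satisfies

$$G_{U\bar U}=0,\qquad \|G_{UU}\|\le1,\qquad \|G_{\bar U\bar U}\|\le\varrho,\qquad \|G_{\bar UU}\|\le c .$$

Thus $T_U$ depends only on $\xi_U$ and is nonexpansive. If $U\neq\emptyset$, Lemma 3.5 applies to $\xi_U^{(k)}$. Taking $U=\{1,\dots,n\}$ proves (c).

Put $V_k=\|g_U^{(k)}\|$ and $\bar V_k=\|g_{\bar U}^{(k)}\|$. From $g^{(k+1)}=(I-\Sigma^{(k)})g^{(k)}+G\Sigma^{(k)}g^{(k)}$ we obtain

$$\bar V_{k+1}\le\big(1-\epsilon(1-\varrho)\big)\bar V_k+cV_k . \tag{3.9}$$

If $x^{(k)}$ converges, then (2.1) and (3.8) show that its limit is a zero of $F$. Conversely, suppose that $F$ has a zero. Then $V_k\downarrow0$ by Lemma 3.5. We claim that $\sum_kV_k<\infty$, and for this we may assume that all $V_k$ are positive.

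Take $\eta$ and $\kappa_0$ from Lemma 3.5 with $\delta=\frac12$. Put

$$a=\tfrac12\|MW^{-1}\|,\qquad b=2\|WM^{-1}\|,$$

so that $\|F\|\le a\|g\|$ and $\|g\|\le b\|F\|$. Apply Lemma 3.6 with $c_0=1/(2ab)$. Let $k_0$ be any index with $aV_{k_0}\le t_0$. Define $k_{l+1}$ as the first $k>k_l$ with $V_k<(1-\eta)V_{k_l}$, and write $v_l=V_{k_l}$.

Since $T_{\bar U}$ is a contraction in $\xi_{\bar U}$, there is a point $\hat\xi$ with $\hat\xi_U=\xi_U^{(k_l)}$ and $g_{\bar U}(\hat\xi)=0$. It satisfies $\|g(\hat\xi)\|=v_l$. Lemma 3.6, applied at this point with $t=av_l$, gives a point $\zeta$ with $\|g_U(\zeta)\|\le v_l/2$ and

$$\|\xi_U^{(k_l)}-\zeta_U\|\le\kappa_2\big(v_l+\Delta(c_1av_l)-\Delta(c_2av_l)\big).$$

Here $\kappa_2$ is independent of $k_0$ and $l$. Now (3.3), started at $k_l$ with $N=k_{l+1}-k_l-1$, yields

$$\sum_{k_l\le k<k_{l+1}}V_k\le\kappa_0\kappa_2\big(v_l+\Delta(c_1av_l)-\Delta(c_2av_l)\big).$$

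Choose $m$ with $c_1(1-\eta)^m\le c_2$. Then $\Delta(c_2av_l)\ge\Delta(c_1av_{l+m})$, so the terms involving $\Delta$ telescope. Since $v_l\le(1-\eta)^lV_{k_0}$, summation over $l$ gives

$$\sum_{k\ge k_0}V_k\le\kappa_0\kappa_2\Big(\frac{V_{k_0}}{\eta}+m\,\Delta(c_1aV_{k_0})\Big)<\infty . \tag{3.10}$$

This proves the claim.

A nonincreasing summable sequence is $o(1/k)$. By (3.9), $\bar V_k$ is also summable and $o(1/k)$. Since $\|\xi^{(k+1)}-\xi^{(k)}\|\le V_k+\bar V_k$, part (a) follows.

In the second case of (b), we can take $S=\emptyset$, so $F$ has exactly one zero by Lemma 3.6. In both cases $\Delta(s)=O(s)$. By (3.10), the tails $R_k=\sum_{l\ge k}V_l$ then satisfy

$$R_k\le\kappa_3V_k=\kappa_3(R_k-R_{k+1})$$

for all large $k$, with a constant $\kappa_3>1$. So $V_k$ decays geometrically. By (3.9), so do $\bar V_k$ and the steps. □

**Corollary 3.8.** *Let $A$, $B$, their splittings and $\Omega$ be as in Remark 2.2, in case (I) or (II), but do not assume solvability. Put*

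$$P=\langle M\rangle^{-1}(\langle M\rangle-2Z),\qquad \tau^*=\frac{2}{1+\rho(P)}.$$

*Then (1.1) has exactly one solution and $\tau^*\ge\tau$. Method 2.1 converges R-linearly whenever all $\lambda_i^{(k)}$ lie in a fixed compact subset of $(0,\tau^*)$.*

*Proof.* In both cases $D_{M_A}>0$, $D_{M_B}>0$, and $Z$ is a nonsingular $M$-matrix. Put

$$E=D_{M_B}\Omega-D_{M_A},\qquad Y=|C_{M_A}-C_{M_B}\Omega| .$$

The domination assumptions give

$$\langle M\rangle=D_{M_A}+D_{M_B}\Omega-2|C_{M_A}|+Y,\qquad |M-2J_\nu|\le|E-2\Phi_\nu|+Y+2|N_A|,$$

where $(\Phi_1,\dots,\Phi_4)=(0,\Psi_z,\Psi_r\Omega,0)$.

In case (I), $0\le\Phi_\nu\le E$, so $|E-2\Phi_\nu|\le E$. In case (II), $|E-2\Phi_\nu|=2\Phi_\nu-E$. In either case

$$|M-2J_\nu|\le\langle M\rangle-2Z .$$

By Lemma 3.3, $\langle M\rangle$ is a nonsingular $M$-matrix, $P\ge0$, $\rho(P)<1$, and $|I-2M^{-1}J_\nu|\le P$. Moreover $Pv\le\varrho_0v$, so $\rho(P)\le\varrho_0$ and $\tau^*\ge\tau$.

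For $\Theta=\theta I$ with $0<\theta<\tau^*$, all $P_\nu$ are bounded by $|1-\theta|I+\theta P$, whose spectral radius is less than 1. So (C1) holds. Taking $\theta$ close to $\tau^*$ and $\epsilon$ small gives (3.8).

Finally,

$$2(D_{J_\nu}-|C_{J_\nu}|)\ge\langle M\rangle-|M-2J_\nu|\ge2Z .$$

With $u^T=e^TZ^{-1}>0$ we get $u^T(D_{J_\nu}-|C_{J_\nu}|)>0$. For $\nu=1,3$, this shows that (C2) holds and that all its representatives have spectral radius less than 1. Now apply Theorem 3.7(b). □

**Remark 3.9.** *Theorem 3.7 goes beyond [1, Theorem 3.8] in the following respects.*

- *Each coordinate has its own relaxation parameter, chosen freely within (3.8) at every step.*
- *$A$ and $B$ may both be singular, and the matrices in (C1) and (C2) may be reducible and have spectral radius 1.*
- *The solution need not be unique, and $\phi$ need not be differentiable.*
- *The entrywise domination assumptions and the alternative (I)/(II) are not needed.*

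## 4. Selection of the relaxation matrices

Theorem 3.7 does not restrict how $\Lambda^{(k)}$ is computed. Any adaptive rule, including [1, (4.2)], may be used once its output is clipped to the range (3.8).

A valid $\Theta$ can be verified without inverting $M$. Suppose that $D_M>0$, $D_A>0$, $D_B>\Psi_r$, and that some $u>0$ satisfies

$$u^T\langle M\rangle>0,\qquad u^T|M-2J_\nu\Theta|\le u^T\langle M\rangle\quad(\nu=1,\dots,4).$$

Then (C1) holds with $w^T=u^T\langle M\rangle$, by Lemma 3.3. Condition (C2) also holds, because

$$2(D_{J_\nu}-|C_{J_\nu}|)\Theta\ge\langle M\rangle-|M-2J_\nu\Theta| .$$

For a given $u$, the cost of this test is proportional to the number of nonzero entries.

**Remark 4.10.** *Suppose that all column representatives in (C1) have spectral radius less than 1. Then (3.8) can be weakened to $0<\Lambda^{(k)}\le\Theta$ and $\sum_k\lambda_i^{(k)}=\infty$ for every $i$, and the method still converges to a solution. Indeed, $U=\emptyset$ gives*

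$$\|g^{(k+1)}\|\le\|g^{(k)}\|-(1-\varrho)\|\Sigma^{(k)}g^{(k)}\| .$$

*So the steps are summable, and a nonzero $i$th component of $\lim g^{(k)}$ would force $\sum_k\lambda_i^{(k)}<\infty$. This weakening fails at spectral radius 1; see Example 5.14.*

For Jacobi-type splittings, that is, for diagonal $M$, the range is explicit and the convergence condition is exact. Call an HNCP a *companion* of (1.1) if it arises by changing the signs of any off-diagonal entries of $A$ and $B$, and by choosing any $q$ and any $\phi$ with the same bounds $\Psi_z,\Psi_r$. The use of sign changes for the converse follows Chazan and Miranker [19].

**Theorem 4.11.** *Let $D_A>0$ and $D_B>\Psi_r$. Let $M=\operatorname{diag}(m_j)>0$, and put*

$$\theta_j=\frac{m_j}{2\max\{a_{jj}+\psi_{z_j},\ b_{jj}\omega_j\}} .$$

*For Method 2.1 with these $M$ and $\Omega$, the following are equivalent.*

*(i) Condition (C2) holds.*

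*(ii) For every solvable companion, every $x^{(0)}$ and every sequence satisfying (3.8) for some $\epsilon$, the method converges to a solution.*

*(iii) For every solvable companion, every $x^{(0)}$ and every constant diagonal $\Lambda$ with $0<\Lambda<\Theta$, the iterates are bounded.*

*Proof.* (i)⇒(ii). Condition (C2) holds for all companions. Take $S$, $u$ and $\mu_j$ as in Section 3, and let $w=Mu$. Then $(P_\nu)_{S\bar S}=0$. Since $2\theta_j(J_\nu)_{jj}\le m_j$, we have

$$\sum_iw_i(P_\nu)_{ij}=w_j-2\theta_j\mu_j(J_\nu),$$

where $i$ runs over whichever of $S$ and $\bar S$ contains $j$. So (3.1) holds with $U=S$. This gives (C1), and Theorem 3.7 applies.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Let $R$ be a representative of the pair in (C2). Put $\sigma_j=1$ if its $j$th column comes from the first matrix, and $\sigma_j=-1$ otherwise. Let $Q=\operatorname{diag}(\sigma_j)$. Let $D$ be diagonal, with $j$th entry $a_{jj}$ if $\sigma_j=1$ and $(b_{jj}-\psi_{r_j})\omega_j$ otherwise.

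Consider the companion with off-diagonal entries $-\sigma_i\sigma_j|a_{ij}|$ and $-\sigma_i\sigma_j|b_{ij}|$, with $q=0$ and $\phi=\Psi_rr$. It has the solution $z=r=0$, and

$$F(x)=Q(I-R)DQx\qquad\text{whenever }Qx\ge0 .$$

Take $\Lambda=\frac t2MD^{-1}$, with $t\in(0,1)$ so small that $\Lambda<\Theta$, and start at $x^{(0)}=QD^{-1}e$. By induction,

$$DQx^{(k)}=R_t^ke\ge0,\qquad R_t=(1-t)I+tR .$$

By (iii), the nonnegative matrix $R_t$ is power bounded. Hence either $\rho(R)<1$, or $\rho(R)=1$ and the eigenvalue 1 is semisimple.

In the latter case $(1-\beta)(I-\beta R)^{-1}$ stays bounded as $\beta\uparrow1$. For every complex $\chi$ with $|\chi|=1$ we have $|(I-\beta\chi R)^{-1}|\le(I-\beta R)^{-1}$. So all eigenvalues of modulus 1 are semisimple. In both cases $R$ is power bounded. □

## 5. Examples

The first example lies outside the scope of [1]. The other three show limits of what Theorem 3.7 can assert.

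**Example 5.12.** Let $n\ge4$ be even. Let $\Pi$ be the cyclic shift $\Pi e_j=e_{j+1}$, and let $\Pi_0$ be its strictly lower triangular part. Take

$$A=2I-\Pi-\Pi^T,\qquad B=I-\Pi,\qquad \phi=0 .$$

These are the periodic diffusion and upwind convection matrices, and both are singular. The problem is solvable exactly when $e^Tq=0$, since $e^TA=e^TB=0$ and the range of $A$ is $e^\perp$. Its solution set is then unbounded.

Choose $\Omega=2I$, $\Theta=I$ and $M=4I-\beta\Pi_0$ with $0\le\beta\le2$. Then $M^{-1}\ge0$ and $M-2J_\nu\ge0$, so $w^T=e^TM>0$ satisfies $w^TP_\nu=w^T$. Both matrices in (C2) are column stochastic. By Theorem 3.7, the method converges R-linearly whenever $e^Tq=0$ and all $\lambda_i^{(k)}\in[\epsilon,1-\epsilon]$.

The entrywise maximum of the two matrices in (C2) is $\Pi+\frac12\Pi^T$, which has spectral radius $\frac32$. So this pair has no common power bounded majorant.

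Relaxation is needed here. For $\beta=0$, $q=0$ and $\Lambda^{(k)}=I$, the iterates alternate between $(1,0,1,0,\dots)^T$ and $(0,1,0,1,\dots)^T$. Thus the upper bound in (3.8) cannot be replaced by $\Theta$.

**Example 5.13.** Let $n=1$, $A=B=M_A=M_B=\Omega=1$, $q=0$ and $\phi=0$. Case (I) of Remark 2.2 holds with $\tau=2$, and $x^{(k+1)}=(1-\lambda^{(k)})x^{(k)}$. For $\lambda^{(k)}=2^{-k-1}$ and $x^{(0)}=1$, the limit is positive and is not a solution. So the condition $0<\lambda^{(k)}<\tau$ of [1] is not sufficient by itself.

**Example 5.14.** Let

$$A=B=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad \Omega=I,\qquad M=2I,\qquad q=0,\qquad \phi=0 .$$

Conditions (C1) and (C2) hold with $\Theta=I$, and the only zero of $F$ is $x=0$.

A long run with $\Lambda=\operatorname{diag}(\frac12,s)$ and sufficiently small $s>0$ moves $(x_1,x_2)$ arbitrarily close to $(-x_2,x_2)$. A run with $\Lambda=\operatorname{diag}(s,\frac12)$ moves it arbitrarily close to $(x_1,x_1)$.

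Start at $e$ and alternate such runs, with errors summing to at most $\frac12$. Then $\min\{|x_1|,|x_2|\}\ge\frac12$ at the end of every run, although $\sum_k\lambda_i^{(k)}(1-\lambda_i^{(k)})=\infty$ for both $i$. So the lower bound in (3.8) cannot be replaced by the coordinatewise version of the usual divergence condition for scalar relaxation.

**Example 5.15.** For an integer $m\ge2$, let

$$A=B=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \phi_i=\frac1m\min\{z_i,1\}^m,$$

with $q=0$, $\gamma=2$, $\Omega=I$ and $M=2I$. Conditions (C1) and (C2) hold with $\Theta=\frac12I$.

For $\Lambda^{(k)}=\frac14I$ and $x^{(0)}=e$, we get $x^{(k)}=t_ke$ with $t_{k+1}=t_k-t_k^m/(4m)$. The increments of $t_k^{1-m}$ tend to $(m-1)/(4m)$. Hence the residual has exact order $k^{-1-1/(m-1)}$, and the exponent 1 in Theorem 3.7(a) cannot be increased.

## 6. Conclusions

For separable, monotone, Lipschitz nonlinearities and under (C1) and (C2), the RMMS method converges on every solvable HNCP for all diagonal relaxation sequences in the range (3.8). This includes singular problems with many solutions. For Jacobi-type splittings, (C2) is the exact condition over the class of companions.

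Three questions remain open. We have not proved a converse for nondiagonal $M$. The constant $\eta$ in Lemma 3.5 is exponentially small in $n^2$, so our rates identify the type of convergence but do not predict iteration counts. Finally, the analysis does not cover the unclipped adaptive parameter tested in [1].

## References

1. L. Tian, S. Liu, H. Zheng, X. Lu, A relaxation-type accelerating iteration method for large sparse horizontal nonlinear complementarity problems, *Electron. Res. Arch.*, **33** (2025), 7442–7462.
2. M. Giacopini, M. Fowell, D. Dini, A. Strozzi, A mass-conserving complementarity formulation to study lubricant films in the presence of cavitation, *J. Tribol.*, **132** (2010), 041702.
3. Z. Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, *Numer. Linear Algebra Appl.*, **17** (2010), 917–933.
4. F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for a class of horizontal nonlinear complementarity problems, *Numer. Algorithms*, **87** (2021), 667–687.
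5. H. Zheng, W. Li, S. Vong, A relaxation modulus-based matrix splitting iteration method for solving linear complementarity problems, *Numer. Algorithms*, **74** (2017), 137–152.
6. Z. G. Huang, J. J. Cui, The relaxation modulus-based matrix splitting iteration method for horizontal linear complementarity problems, *Bull. Iran. Math. Soc.*, **48** (2022), 3285–3319.
7. A. K. S. Sengar, B. Kumar, Deepmala, Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method, preprint, arXiv:2609.11949.
8. F. Mezzadri, E. Galligani, Splitting methods for a class of horizontal linear complementarity problems, *J. Optim. Theory Appl.*, **180** (2019), 500–517.
9. C. X. Li, S. L. Wu, Max-min iterative methods and global error bounds for the extended horizontal linear complementarity problem, preprint, arXiv:2509.14491.
10. S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, *Proc. Amer. Math. Soc.*, **59** (1976), 65–71.
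11. R. Cominetti, J. A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.*, **199** (2014), 757–772.
12. P. Tseng, D. P. Bertsekas, J. N. Tsitsiklis, Partially asynchronous, parallel algorithms for network flow and other problems, *SIAM J. Control Optim.*, **28** (1990), 678–710.
13. R. Sznajder, M. S. Gowda, Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems, *Linear Algebra Appl.*, **223/224** (1995), 695–715.
14. A. Berman, R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.
15. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Natl. Bur. Stand.*, **49** (1952), 263–265.
16. W. H. M. Zijm, Generalized eigenvectors and sets of nonnegative matrices, *Linear Algebra Appl.*, **59** (1984), 91–113.
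17. L. W. McKenzie, Stability of equilibrium and the value of positive excess demand, *Econometrica*, **28** (1960), 606–617.
18. Z. Q. Luo, P. Tseng, On the linear convergence of descent methods for convex essentially smooth minimization, *SIAM J. Control Optim.*, **30** (1992), 408–425.
19. D. Chazan, W. Miranker, Chaotic relaxation, *Linear Algebra Appl.*, **2** (1969), 199–222.
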